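\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Quo}{\mathrm{Quo}}
\newcommand{\Nest}{\mathrm{Nest}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Ev}{\mathbf F\,}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\calH}{\mathcal H}
\newcommand{\calR}{\mathcal R}

\title{Undecidability of Nested Periods\\ and its Application to Stochastic Hybrid Systems}
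\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In~\cite{BBRRV20}, Bouyer et al.\ proved that qualitative reachability is decidable for semialgebraic stochastic hybrid systems with well-behaved distributions and a strong reset on every cycle. They also gave a scheme for approximating reachability probabilities. We show that comparing these probabilities with a rational threshold is undecidable, even when a run makes only two random choices and both are uniform.

First, we study \emph{nested periods}, which are integrals of quotients of integrals of rational functions. We prove, without any conjecture, that no algorithm decides whether such a number is zero, although all integrals are over unit cubes and no denominator vanishes. Second, we construct one fixed system, with a large number of variables, that draws a uniform point $x$ in a cube and then a uniform point in a convex semialgebraic body depending on $x$. Given a semialgebraic target, it is undecidable whether this system reaches it with probability exactly $\frac12$. In contrast, for cycle-reset systems with uniform distributions in which every reset is strong, finite or semilinear, the threshold problem is equivalent to deciding the equality of periods, which is an open problem of Kontsevich and Zagier.
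\end{abstract}

\section{Introduction}

\subparagraph{Stochastic hybrid systems.}
A hybrid system has finitely many locations and finitely many real variables. The variables evolve continuously in each location, and may be reset when an edge is taken. In a \emph{stochastic hybrid system} (SHS), the delays, the edges and the reset values are drawn at random. SHSs can simulate counter machines, so their verification is undecidable in general.

Bouyer, Brihaye, Randour, Rivi\`ere and Vandenhove~\cite{BBRRV20} isolated a class that cannot carry out such simulations. An SHS is \emph{cycle-reset} if each cycle contains an edge whose reset forgets all the variables. For semialgebraic cycle-reset systems with, for instance, uniform distributions, they showed that one can decide whether a target is reached with probability $0$, and whether it is reached with probability $1$. They also showed how to approximate the probability, provided that finitely many probabilities of bounded paths can be approximated.

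\subparagraph{Goals.}
These results leave out the standard question of probabilistic model checking, namely whether the probability is at most a given rational $p$. We call it the \emph{threshold problem}. Approximation answers it except when the probability equals $p$, so the difficulty is to recognize equality.

There is a reason to expect decidability. The reachability probabilities of a cycle-reset system are determined by paths of bounded length, and the probability of such a path is a finite-dimensional integral over a semialgebraic set. This suggests that it is a \emph{period} in the sense of Kontsevich and Zagier, and the equality of periods is expected to be decidable~\cite{KZ01}.

This reasoning overlooks normalization. The uniform distribution on a set $K(x)$ has density $1/\vol K(x)$. When $x$ is itself random, a parametric integral appears in the \emph{denominator} of the integrand. Our goal is to show that this single division makes the threshold problem undecidable.

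\subparagraph{Methods and contributions.}
We proceed in two steps. In Section~\ref{sec:nested}, we study expressions of the form
\begin{equation}\label{eq:shape}
\int_{[0,1]^d}\frac{\int_{[0,1]^l}f(x,y)\ud y}{\int_{[0,1]^l}h(x,y)\ud y}\ud x ,
\end{equation}
where $f$ and $h$ are rational functions without poles on the cube and the inner denominator never vanishes. With additional parameters, such expressions define power series. We prove that \textbf{the supports of these series are exactly the recursively enumerable sets} (Proposition~\ref{prop:supports}). It follows that \textbf{the vanishing of~\eqref{eq:shape} is undecidable}, even for a fixed positive $h$ (Theorem~\ref{thm:integrals}). The proof has three ingredients. Cauchy's formula lets us compose and invert series without ever adding a second layer of division. Jacobi's inversion of elliptic integrals then gives a series supported on the squares. Chebyshev polynomials turn the set of squares into the graph of the squaring function, after which Matiyasevich's theorem applies.

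In Section~\ref{sec:shs}, we deduce that \textbf{the threshold problem is undecidable for semialgebraic cycle-reset SHSs with uniform distributions} (Theorem~\ref{thm:main}). This holds for \textbf{one fixed system that makes two random choices}. Only the target varies: it is the region below the graph of a Legendre polynomial, whose degree is the input. The number of variables of the system is large, and we do not optimize it.

We then identify the feature responsible. If every reset is strong, finite or semilinear, then \textbf{the threshold problem is equivalent to the equality of periods} (Proposition~\ref{prop:periods}). Proving undecidability without a curved, state-dependent reset would therefore amount to proving that the equality of periods is undecidable.

\subparagraph{Related work.}
The positive results of~\cite{BBRRV20} combine decisiveness~\cite{ABM07,BBBC18} with o-minimal hybrid systems~\cite{LPS00}. The undecidability proofs for hybrid automata~\cite{HKPV98}, general SHSs~\cite{BBRRV20} and stochastic timed games~\cite{BF09,ABKMT16} simulate a machine along runs with unboundedly many transitions. They give no information about bounded runs.

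The equality of periods is Problem~1 of~\cite{KZ01}. Viu-Sos~\cite{Viu21} gave an effective reduction of real periods to volumes of bounded semialgebraic sets. Richardson's undecidability theorem~\cite{Ric68} concerns identities between functions, and uses the sine on the whole real line.

The closest earlier work for Section~\ref{sec:nested} is due to Scarpellini~\cite{Sca63} and to Buser and Scarpellini~\cite{BS16}. They read a predicate off the non-zero coefficients of a Fourier series, and generate all recursively enumerable predicates from classical functions by operations of classical analysis. The second paper asks how simple such a generating system can be, and relates this question to B\"uchi's conjecture on sequences of squares (see~\cite{PPV10}; a solution is announced in~\cite{Xia24}). We follow this plan. We claim no novelty for it, nor for the use of theta series and their classical identities. Our application needs a version that starts from rational functions alone and has only one layer of division. We prove such a version, and Lemma~\ref{lem:squaring} makes it independent of B\"uchi's problem. Writing implicit functions as residues is also classical; see for instance~\cite{Fur67}.

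\subparagraph{Notations.}
We have $0\in\N$, and we identify $\C$ with $\R^2$. We write $\Delta_\rho=\{z\in\C\mid |z|\le\rho\}$, and $\sigma$ for the uniform probability measure on the unit circle $\T$. \emph{Semialgebraic} and \emph{semilinear} mean definable without parameters in $\langle\R,<,+,\cdot,0,1\rangle$ and in $\langle\R,<,+,0,1\rangle$ respectively. Such sets are given by formulas. We abbreviate ``recursively enumerable'' as r.e.

\section{Undecidability of Nested Periods}\label{sec:nested}

We first define nested periods and establish their closure properties. We then determine which sets of integers they can encode, and derive the undecidability result used in Section~\ref{sec:shs}.

\subsection{Period Functions and Nested Periods}

Let $X\subseteq\R^n$ be compact. A function $X\to\C$ is \emph{regular} if it is a quotient of two polynomials with coefficients in $\Q(i)$ whose denominator has no zero on $X$. Real and imaginary parts of regular functions are regular, and can be written with integer coefficients and a positive denominator. A map between compact sets is regular if its coordinates are.

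\begin{definition}[Nested periods]
We define three classes of continuous functions on $X$.
\begin{itemize}
\item $\Per(X)$ consists of the functions $x\mapsto\int_{[0,1]^l}h(x,y)\ud y$, where $l\ge0$ and $h$ is regular on $X\times[0,1]^l$.
\item $\Quo(X)$ consists of the quotients $N/D$, where $N,D\in\Per(X)$ and $D$ has no zero on $X$.
\item $\Nest(X)$ consists of the functions $x\mapsto\int_{[0,1]^d}R(x,y)\ud y$, where $d\ge0$ and $R\in\Quo(X\times[0,1]^d)$.
\end{itemize}
When $X=\R^0$, the elements of $\Nest(X)$ are the numbers~\eqref{eq:shape}, which we call \emph{nested periods}.
\end{definition}

\begin{example}\label{ex:log}
The constant $\pi=\int_0^1 4(1+t^2)^{-1}\ud t$ is in $\Per(X)$, so $1/\pi$ is in $\Quo(X)$. The function $\log(1+z)=\int_0^1 z(1+tz)^{-1}\ud t$ is in $\Per(\Delta_{1/2})$.

For a probabilistic example, draw $x$ uniformly in $[0,1]$, and then $(t,y)$ uniformly in the set $\{(t,y)\in[0,1]^2\mid y(1+xt)\le1\}$. This set has area $\log(1+x)/x$. The probability that $y\le\frac12$ is thus the nested period $\frac12\int_0^1 x/\log(1+x)\ud x$.
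\end{example}

We have $\Per(X)\subseteq\Quo(X)\subseteq\Nest(X)$. Each class is a ring: for sums we add dummy integration variables, and for products we use disjoint ones. Each class is closed under complex conjugation and under precomposition with regular maps. The class $\Quo$ is closed under division by its nowhere-vanishing elements. The classes $\Per$ and $\Nest$ are closed under integration of a variable over $[0,1]$.

We can also integrate over circles. The map $\gamma(t)=\bigl(\frac{1+it}{1-it}\bigr)^4=e^{8i\arctan t}$ is regular on $[0,1]$ and goes once around $\T$, so
\begin{equation}\label{eq:circle}
\int_\T f(x,w)\ud\sigma(w)=\frac4\pi\int_0^1\frac{f(x,\gamma(t))}{1+t^2}\ud t .
\end{equation}
If $f\in\Nest(X\times\T)$, this average is in $\Nest(X)$. If $f\in\Per(X\times\T)$, then $\pi$ times the average is in $\Per(X)$.

We never divide by a general element of $\Nest$. This restriction is what will limit our systems to two random choices.

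\subsection{Closure Properties of Nested Series}

\begin{definition}[Nested series]
A power series in $r$ complex variables is \emph{in} $\Per$ (resp.\ $\Quo$, $\Nest$) if, for some rational $\rho>0$, it converges on a neighborhood of $\Delta_\rho^r$ and its sum belongs to $\Per(\Delta_\rho^r)$ (resp.\ $\Quo(\Delta_\rho^r)$, $\Nest(\Delta_\rho^r)$). A series in $\Nest$ is called \emph{nested}.
\end{definition}

If one radius $\rho$ works, so does every smaller one. Nested series are closed under sums, products, permutations of the variables and addition of dummy variables. The \emph{Hadamard product} of two series is the series obtained by multiplying their coefficients term by term.

\begin{lemma}\label{lem:closure}
Let $z=(z_1,\dots,z_r)$.
\begin{enumerate}
\item Partial derivatives and Hadamard products of nested series are nested.
\item Let $f(z,y)$ be a series in $\Quo$ with $f(0,0)=0$ and $\partial_yf(0,0)\ne0$. Let $\eta(z)$ be the series with $\eta(0)=0$ and $f(z,\eta(z))=0$. If $g(z,y)$ is nested, then so is $g(z,\eta(z))$.
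\item If $g(z,y)$ is nested and $\varphi(z)$ is a series in $\Quo$ with $\varphi(0)=0$, then $g(z,\varphi(z))$ is nested.
\item The series $e^y$ and $1/(1-ze^y)$, in single variables $y$ and $z$, are nested.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $f$ and $g$ be nested, and let $\rho>0$ be a small rational. For $z\in\Delta_\rho^r$, Cauchy's formula gives
\[
\partial_{z_1}f(z)=\frac1\rho\int_\T f(z_1+\rho w,z_2,\dots,z_r)\,\bar w\ud\sigma(w).
\]
For $z\in\Delta_{\rho^2}^r$, the Hadamard product of $f$ and $g$ equals
\[
\int_{\T^r}f(\rho w_1,\dots,\rho w_r)\,g(z_1\bar w_1/\rho,\dots,z_r\bar w_r/\rho)\ud\sigma(w_1)\cdots\ud\sigma(w_r).
\]
Both functions are in $\Nest$ by~\eqref{eq:circle}.

2. By item~1, $\partial_yf$ is nested. Choose a rational $\rho$ that works for $f$, $\partial_yf$ and $g$, and such that $0$ is the only zero of $f(0,\cdot)$ in $\Delta_\rho$. For a small rational $\delta\le\rho$, the function $f(z,\rho w)$ has no zero on $\Delta_\delta^r\times\T$. By Rouch\'e's theorem, for $z\in\Delta_\delta^r$, the function $f(z,\cdot)$ has exactly one zero in $\Delta_\rho$. This zero is simple and equals $\eta(z)$. The residue theorem gives
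\[
g(z,\eta(z))=\int_\T g(z,\rho w)\,\partial_yf(z,\rho w)\,\frac{\rho w}{f(z,\rho w)}\ud\sigma(w).
\]
The last factor is in $\Quo(\Delta_\delta^r\times\T)$, and the other two are in $\Nest(\Delta_\delta^r\times\T)$. The average is therefore in $\Nest(\Delta_\delta^r)$.

3. Apply item~2 with $f=y-\varphi(z)$.

4. The equation $\log(1+u)-y=0$ has the solution $u=e^y-1$, and its left-hand side is in $\Per$ by Example~\ref{ex:log}. Apply item~2, with unknown $u$, to $g=1+u$ and to $g=1/(1-z(1+u))$.
\end{proof}

In item~2, the series $g$ occurs only in the numerator. The lemma can thus be applied repeatedly without creating a second layer of division.

\subparagraph{A nested theta series.}
Let $\theta(z)=\sum_{a\in\Z}z^{a^2}$, and consider the series
\[
f_0(m)=\sum_{n\ge0}\binom{2n}{n}^2m^n,\qquad
f_1(m)=4\sum_{n\ge1}\binom{2n}{n}^2\Bigl(\sum_{j=1}^{2n}\frac{(-1)^{j-1}}{j}\Bigr)m^n .
\]
We use Jacobi's inversion theorem in the following form: near $m=0$,
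\begin{equation}\label{eq:jacobi}
\theta(q(m))^2=f_0(m),\qquad\text{where }q(m)=m\,e^{f_1(m)/f_0(m)}=m+8m^2+84m^3+\cdots.
\end{equation}
To match this with the usual statement, let $0<m<\frac1{16}$. The complete elliptic integrals of modulus $4\sqrt m$ have the expansions $K=\frac\pi2f_0(m)$ and $K'=-\frac12\bigl(f_0(m)\log m+f_1(m)\bigr)$ \cite[\S19.5 and \S19.12]{DLMF}. Hence $q(m)$ is the nome $e^{-\pi K'/K}$, and~\eqref{eq:jacobi} is the identity $K=\frac\pi2\theta(q)^2$ \cite[\S20.9 and \S22.2]{DLMF}. It extends to small complex $m$ by analyticity.

\begin{lemma}\label{lem:theta}
The series $\theta$ is nested.
\end{lemma}

\begin{proof}
We have $\binom{2n}{n}=\int_\T(w+\bar w)^{2n}\ud\sigma(w)$ and $\sum_{j=1}^{2n}(-1)^{j-1}/j=\int_0^1\frac{1-t^{2n}}{1+t}\ud t$. Hence, for $|m|\le\frac1{32}$,
\[
f_0(m)=\int_{\T^2}\frac{\ud\sigma(w_1)\ud\sigma(w_2)}{1-m(w_1+\bar w_1)^2(w_2+\bar w_2)^2},
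\qquad
f_1(m)=4\int_0^1\frac{f_0(m)-f_0(mt^2)}{1+t}\ud t .
\]
By~\eqref{eq:circle}, the series $\pi^2f_0$ and $\pi^2f_1$ are in $\Per$. Thus $f_0$ and $\varphi=f_1/f_0$ are in $\Quo$, and $\varphi(0)=0$. Consider
\[
H(s,m)=\sqrt{f_0(m)}\cdot\bigl(1+m\varphi'(m)\bigr)\cdot\frac1{1-se^{-\varphi(m)}},
\]
where the square root has constant term $1$. The first factor is nested by item~2 of Lemma~\ref{lem:closure}, applied to the equation $(1+y)^2-f_0(m)=0$. The second is nested by item~1, and the third by items~4 and~3. So $H$ is nested.

Choose a rational $\rho$ that works for $H$, and such that $q$ is injective and~\eqref{eq:jacobi} holds on a neighborhood of $\Delta_\rho$. For small $z$, there is a unique $m_z\in\Delta_\rho$ with $q(m_z)=z$. It lies in the interior of the disc, and $\theta(z)=\sqrt{f_0(m_z)}$. Since $q'/q=(1+m\varphi')/m$, the residue theorem gives
\[
\theta(z)=\frac1{2\pi i}\oint_{|m|=\rho}\sqrt{f_0(m)}\,\frac{q'(m)}{q(m)-z}\ud m
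=\int_\T H(z\bar w/\rho,\rho w)\ud\sigma(w).
\]
The right-hand side is in $\Nest(\Delta_\delta)$ for every small rational $\delta\le\rho^2$.
\end{proof}

\subsection{Supports of Nested Series}

The \emph{support} of a series in $r$ variables is the set of exponents in $\N^r$ whose coefficient is non-zero. We call a subset of $\N^r$ \emph{representable} if it is the support of a nested series with real coefficients. After taking its Hadamard square, we may assume that this series has non-negative coefficients.

\begin{lemma}\label{lem:logic}
Representable relations are closed under conjunction and existential quantification. The relations $a=0$, $a=1$, $a=b$, $a+b=c$ and ``$a$ is a square'' are representable.
\end{lemma}

\begin{proof}
Multiplying a series by $1/(1-z_{r+1})$ adds an unconstrained argument, and arguments can be permuted. The Hadamard product intersects supports. This gives conjunction.

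For quantification, let $\sum_{n\in\N^r,\,j\in\N}c_{n,j}z^ny^j$ be nested with all $c_{n,j}\ge0$, and let $\rho$ be a radius that works for it. Setting $y=\rho$ is precomposition with a regular map. It yields a nested series whose coefficient $\sum_jc_{n,j}\rho^j$ is non-zero exactly when some $c_{n,j}$ is.

The five relations are the supports of $1$, $z_1$, $\frac1{1-z_1z_2}$, $\frac1{(1-z_1z_3)(1-z_2z_3)}$ and $\theta(z_1)$.
\end{proof}

To obtain multiplication, we need the relation $u=n^2$. B\"uchi's problem arises when one tries to define it existentially from addition and the set of squares alone. We avoid this by constructing one more series.

\begin{lemma}\label{lem:squaring}
The relation $u=n^2$ is representable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:closure}, the three series
\[
\frac1{1-ze^y},\qquad\frac{e^y}{1-z},\qquad
\frac1{1-z}\int_0^1\frac{1+yt(1-t)}{(1-yt(1-t))^2}\ud t
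\]
are nested. Their coefficients of $z^uy^j$ are $u^j/j!$, $1/j!$ and $(2j+1)\int_0^1t^j(1-t)^j\ud t=j!^2/(2j)!$, respectively. Their Hadamard product
\[
C(z,y)=\sum_{u,j\ge0}\frac{u^j}{(2j)!}z^uy^j=\sum_{u\ge0}z^u\cosh\sqrt{uy}
\]
is therefore nested. Next, let
\[
\psi(x)=4\xi\Bigl(\int_0^1\frac{\ud t}{1-\xi t^2}\Bigr)^2,\qquad\text{where }\xi=\frac{x}{2+x}.
\]
This series is in $\Per$, and $\psi(0)=0$. So $C(z,\psi(x))=\sum_{u,n}W(u,n)z^ux^n$ is nested, with real coefficients $W(u,n)$.

For small $x>0$, we have $\sqrt{\psi(x)}=2\operatorname{artanh}\sqrt\xi$, hence $\cosh\sqrt{\psi(x)}=\frac{1+\xi}{1-\xi}=1+x$. For every $a\in\N$, it follows that
\[
\sum_{n\ge0}W(a^2,n)\,x^n=\cosh\bigl(a\sqrt{\psi(x)}\bigr)=T_a(1+x),
\]
where $T_a$ is the Chebyshev polynomial of degree $a$. In particular, $W(a^2,a)\neq0$, and $W(a^2,n)=0$ for $n>a$.

We claim that $u=n^2$ holds if and only if
\[
u\text{ is a square},\qquad u+2n+1\text{ is a square},\qquad\text{and}\qquad W(u,n)\ne0 .
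\]
If $u=n^2$, all three conditions hold. Conversely, write $u=a^2$. The second condition gives $a^2+2n+1\ge(a+1)^2$, that is, $n\ge a$. The third gives $n\le a$. This proves the claim, and Lemma~\ref{lem:logic} concludes the proof.
\end{proof}

\begin{proposition}[Supports of nested series]\label{prop:supports}
A subset of $\N^r$ is representable if and only if it is r.e.
\end{proposition}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat93}, every r.e.\ subset of $\N^r$ has the form $\{n\mid\exists j\in\N^s,\ P(n,j)=P'(n,j)\}$ for polynomials $P,P'$ with coefficients in $\N$. A product $c=ab$ can be expressed as $a^2+b^2+c+c=(a+b)^2$. After naming all subterms by new variables, we obtain an existentially quantified conjunction of relations from Lemmas~\ref{lem:logic} and~\ref{lem:squaring}. The set is thus representable.

Conversely, integration over a cube and division by a nowhere-vanishing function preserve the computability of real functions~\cite{Wei00}. The sum of a nested series is therefore computable on a polydisc. By Cauchy's formula, its coefficients are computable reals, uniformly in the exponent. Being non-zero is a semi-decidable property of computable reals, so the support is r.e.
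\end{proof}

\subsection{From Coefficients to Expectations}

We now turn the coefficients of a nested series into expectations under a single distribution. We use the Legendre polynomials on $[0,1]$,
\[
\Lambda_k(t)=\sum_{j=0}^k\binom kj^2t^j(t-1)^{k-j}.
\]
Recall that $|\Lambda_k|\le1$ on $[0,1]$, that $\Lambda_k$ is orthogonal in $L^2([0,1])$ to all polynomials of degree less than $k$, and that $\int_0^1\Lambda_k^2=1/(2k+1)$.

\begin{theorem}[Undecidability of nested periods]\label{thm:integrals}
Let $U\subseteq\{3,4,\dots\}$ be r.e. There are $d,l\in\N$ and a regular function $h\colon[0,1]^d\times[0,1]\times[0,1]^l\to(0,1]$ with the following properties. For each $x$, the function $(t,s)\mapsto h(x,t,s)$ is concave. For each $k\ge3$, the nested period
\[
J_k=\int_{[0,1]^d}\frac{\int_{[0,1]^{1+l}}\Lambda_k(t)\,h(x,t,s)\ud t\ud s}{\int_{[0,1]^{1+l}}h(x,t,s)\ud t\ud s}\ud x
\]
is positive if $k\in U$, and zero otherwise. In particular, it is undecidable whether a nested period is zero.
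\end{theorem}

\begin{proof}
By Proposition~\ref{prop:supports}, $U$ is the support of a nested series $\Phi(z)=\sum_kc_kz^k$ with all $c_k\ge0$. After rescaling $z$ by a positive rational, we may assume that the radius $3$ works for $\Phi$. The series $g(t)=\sum_kc_k\Lambda_k(t)$ then converges uniformly on $[0,1]$.

\emph{Step 1: a denominator that does not depend on $t$.}
For $t\in[0,1]$ and $w'\in\T$, let $\zeta=(1+w')(t-1+t\,\overline{w'})$. Then $|\zeta|\le2$, and the binomial theorem gives $\int_\T\zeta^k\ud\sigma(w')=\Lambda_k(t)$. For $w\in\T$, let
\[
\kappa(t,w)=\int_\T\frac{\zeta}{3w-\zeta}\ud\sigma(w')=\sum_{k\ge1}\Lambda_k(t)\,(3w)^{-k}.
\]
We have $\pi\kappa\in\Per([0,1]\times\T)$. Moreover,
\[
\int_0^1\kappa(t,w)\ud t=0\qquad\text{and}\qquad g(t)=\int_\T\Phi(3w)\,\kappa(t,w)\ud\sigma(w).
\]
Since $\Phi\in\Nest(\Delta_3)$, there are $d\ge1$ and $N,D\in\Per([0,1]^d)$, with $D$ nowhere zero, such that
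\[
\frac{4\,\Phi(3\gamma(x_1))}{\pi^2(1+x_1^2)}=\int_{[0,1]^{d-1}}\frac{N(x)}{D(x)}\ud x_2\cdots\ud x_d .
\]
Multiplying $N$ and $D$ by $\overline D$, we may assume that $D>0$. Let $M(x,t)$ be the real part of $N(x)\cdot\pi\kappa(t,\gamma(x_1))$. Then $M\in\Per([0,1]^{d+1})$. Using~\eqref{eq:circle} and the fact that $g$ is real, we obtain
\begin{equation}\label{eq:MD}
\int_0^1M(x,t)\ud t=0\qquad\text{and}\qquad g(t)=\int_{[0,1]^d}\frac{M(x,t)}{D(x)}\ud x .
\end{equation}

\emph{Step 2: a positive and concave integrand.}
Write $D(x)=\int_{[0,1]^l}a(x,s)\ud s$ and $M(x,t)=\int_{[0,1]^l}b(x,t,s)\ud s$, where $a$ and $b$ are regular and real-valued. These integrands may change sign. Let $\delta=\min D>0$, and let
\[
\omega(t,s)=\lambda\Bigl(1+t(1-t)+\sum_{j=1}^ls_j(1-s_j)\Bigr),
\]
where the rational $\lambda>0$ is chosen so that $\omega$ has integral $1$ on $[0,1]^{1+l}$.

Since $a$ is smooth near the cube, there are polynomials $\tilde a$ with rational coefficients arbitrarily close to $a$ in $C^2$ norm on the cube. If $\tilde a$ is close enough, the polynomial $\tilde D(x)=\int\tilde a(x,s)\ud s$ is at least $\delta/2$. For a rational $\varepsilon>0$, define the regular function
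\[
h(x,t,s)=\tilde D(x)\,\omega(t,s)+\bigl(a(x,s)-\tilde a(x,s)\bigr)+\varepsilon\,b(x,t,s).
\]
The first term is at least $\lambda\delta/2$, and its Hessian in $(t,s)$ is at most $-\lambda\delta\,\mathrm{Id}$. These bounds do not depend on $\tilde a$ or $\varepsilon$. We can therefore fix $\tilde a$ and $\varepsilon$ so that $h$ is positive, and concave in $(t,s)$.

\emph{Step 3: the value of $J_k$.}
Let $\omega_1(t)=\int\omega(t,s)\ud s$, a quadratic polynomial with integral $1$. Then
\[
\int h(x,t,s)\ud s=\tilde D(x)\,\omega_1(t)+D(x)-\tilde D(x)+\varepsilon M(x,t).
\]
By~\eqref{eq:MD}, we get $\iint h\ud t\ud s=D(x)$. For $k\ge3$, orthogonality gives $\iint\Lambda_k(t)h\ud t\ud s=\varepsilon\int\Lambda_k(t)M(x,t)\ud t$. By Fubini's theorem and~\eqref{eq:MD},
\[
J_k=\varepsilon\int_0^1\Lambda_k(t)g(t)\ud t=\frac{\varepsilon\,c_k}{2k+1}.
\]
This is positive for $k\in U$, and zero otherwise. Dividing $h$ by a large integer ensures $h\le1$ and does not change $J_k$. For the last assertion, take for $U$ an r.e.\ set that is not recursive.
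\end{proof}

\begin{remark}
The period conjecture~\cite{KZ01} states that every equality between periods follows from a short list of rules of calculus. Nested periods admit no such statement. If $U$ is not recursive, the set $\{k\ge3\mid J_k=0\}$ is not r.e. Hence no sound proof system with an r.e.\ set of theorems proves all the true equalities $J_k=0$.
\end{remark}

\section{Application to Stochastic Hybrid Systems}\label{sec:shs}

We recall the model of~\cite{BBRRV20} in the case where all distributions are uniform. We then prove that its threshold problem is undecidable, and examine what happens when the resets are restricted.

\subsection{Hybrid Systems with Uniform Distributions}

A \emph{hybrid system} with $n$ variables has a finite set $L$ of locations and a finite set of edges between them. Each location $\ell$ has an invariant, which is a subset of $\R^n$, and a continuous flow $\phi_\ell\colon\R^n\times[0,\infty)\to\R^n$. Each edge $e$ has a guard, which is a subset of $\R^n$. It assigns to each $v$ in its guard a non-empty \emph{reset set} $\calR_e(v)$, contained in the invariant of its target location.

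A \emph{state} is a pair $(\ell,v)$ where $v$ satisfies the invariant of $\ell$. We write $I(\ell,v)$ for the set of delays $\tau\ge0$ such that $\phi_\ell(v,\cdot)$ stays in the invariant during $[0,\tau]$ and $\phi_\ell(v,\tau)$ satisfies the guard of some edge leaving $\ell$.

\begin{definition}[Uniform SHS]
A \emph{uniform SHS} is a hybrid system such that:
\begin{itemize}
\item the invariants, flows, guards and reset relations $\{(v,v')\mid v'\in\calR_e(v)\}$ are semialgebraic;
\item each set $I(\ell,v)$ is non-empty and bounded;
\item each reset set is either finite, or bounded with positive Lebesgue measure in $\R^n$.
\end{itemize}
In one step from $(\ell,v)$, the system draws a delay $\tau\in I(\ell,v)$, then an edge $e$ leaving $\ell$ whose guard contains $v'=\phi_\ell(v,\tau)$, and then a new valuation in $\calR_e(v')$. Each draw is uniform, for the counting measure on a finite set and for the Lebesgue measure otherwise.
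\end{definition}

For a state $s_0$ and a semialgebraic set $B\subseteq L\times\R^n$, we write $\Prob_{s_0}(\Ev B)$ for the probability that the sequence of states generated from $s_0$ visits $B$.

\begin{definition}[Cycle-reset SHS~\cite{BBRRV20}]
The reset of an edge $e$ of a uniform SHS is \emph{strong} if $\calR_e(v)$ does not depend on $v$. The system is \emph{cycle-reset} if every simple cycle of its graph contains an edge with a strong reset.
\end{definition}

Cycle-reset uniform SHSs with a rational initial state satisfy the hypotheses of~\cite[Section~3.3]{BBRRV20}. Hence one can decide whether $\Prob_{s_0}(\Ev B)=0$ and whether $\Prob_{s_0}(\Ev B)=1$.

\begin{definition}[Threshold problem]
The \emph{threshold problem} asks whether $\Prob_{s_0}(\Ev B)\bowtie p$, given a cycle-reset uniform SHS, a rational state $s_0$, a semialgebraic set $B$, a rational $p$, and ${\bowtie}\in\{<,\le,=,\ge,>\}$.
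\end{definition}

\subsection{Undecidability with Two Random Choices}

We can now state our main result.

\begin{theorem}[Undecidability of the threshold problem]\label{thm:main}
Let $U\subseteq\{3,4,\dots\}$ be r.e. There is a cycle-reset uniform SHS $\calH$ with graph
\[
\ell_0\xrightarrow{\ e_1\ }\ell_1\xrightarrow{\ e_2\ }\ell_2\xrightarrow{\ e_3\ }\ell_3\ \circlearrowleft
\]
and initial state $s_0=(\ell_0,0)$ that has the following properties.
\begin{enumerate}
\item The only random choices are the resets of $e_1$ and $e_2$. The first is uniform on $[0,1]^n$. The second is uniform on a convex body cut out of $[0,1]^n$ by one polynomial inequality, whose coefficients are polynomials in the outcome of the first.
\item For $k\ge3$, let $B_k=\{\ell_2\}\times\{v\in\R^n\mid 2v_2-1<\Lambda_k(v_1)\}$. Then
\[
\Prob_{s_0}(\Ev B_k)>\tfrac12\ \text{ if }k\in U,\qquad
\Prob_{s_0}(\Ev B_k)=\tfrac12\ \text{ if }k\notin U .
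\]
\end{enumerate}
Consequently, the threshold problem is undecidable for each of the five relations $\bowtie$, even when the system and its initial state are fixed and $p=\frac12$.
\end{theorem}

\begin{proof}
Take $d$, $l$ and $h$ from Theorem~\ref{thm:integrals}, and let $n=\max(d,l+3)+1$. For $x\in[0,1]^d$, define
\[
K(x)=\bigl\{v\in[0,1]^n\bigm| v_3\le h(x,v_1,(v_4,\dots,v_{l+3}))\bigr\}.
\]
This set is compact and convex, and has positive volume, because $h(x,\cdot,\cdot)$ is continuous, concave and positive. Clearing the positive denominator of $h$ turns the constraint into one polynomial inequality in $(x,v)$ with integer coefficients.

The variable $v_n$ serves as a clock. In every location, $v_n$ grows at rate $1$, the other variables are constant, and the invariant is $v_n\le1$. Every guard is $v_n=1$. Each state thus has exactly one allowed delay and one outgoing edge. The reset set of $e_1$ is $[0,1]^n$. The reset set of $e_2$ at $v$ is $K(v_1,\dots,v_d)$ when $(v_1,\dots,v_d)\in[0,1]^d$. For the other valuations, which are unreachable, it is $[0,1]^n$. The edge $e_3$ and the loop on $\ell_3$ have the reset set $\{0\}$. This defines a uniform SHS satisfying item~1. Its only simple cycle is the loop, whose reset is strong.

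A run enters $\ell_2$ exactly once. It does so with a valuation $v$ that is uniform in $K(x)$, where $x$ is uniform in $[0,1]^d$. Fix $x$. Since $0<h\le1$, the coordinate $v_1$ has density
\[
t\mapsto\frac{\int h(x,t,s)\ud s}{\iint h(x,t',s)\ud t'\ud s}.
\]
The coordinate $v_2$ does not occur in the constraint, so it is uniform on $[0,1]$ and independent of $v_1$. As $|\Lambda_k|\le1$, the event $2v_2-1<\Lambda_k(v_1)$ has probability $\frac12(1+\Lambda_k(v_1))$ given $x$ and $v_1$. Averaging over $v_1$ and then over $x$ gives
\[
\Prob_{s_0}(\Ev B_k)=\tfrac12+\tfrac12J_k .
\]
Item~2 now follows from Theorem~\ref{thm:integrals}.

Finally, let $U$ be r.e.\ and not recursive. The targets $B_k$ are computable from $k$, and they give undecidability for $=$, $\le$ and $>$. Their complements in $\{\ell_2\}\times\R^n$ give it for $\ge$ and $<$.
\end{proof}

\begin{remark}
The probabilities of $\calH$ are nested periods, so they can be computed to any precision. Moreover, the probability of reaching $B_k$ from $\ell_1$ is a real-analytic function of $x$ on the closed cube. It is therefore definable in the o-minimal structure $\R_{\mathrm{an}}$ of restricted analytic functions. The conclusion of~\cite{BBRRV20} suggests using tame measures~\cite{Kai12} to make probabilities definable. Our system shows that o-minimal definability of the probabilities does not suffice to decide thresholds.
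\end{remark}

\begin{remark}[Rejection sampling]
The second reset can be implemented by drawing $v$ uniformly in $[0,1]^n$ until $v\in K(x)$. Each trial succeeds with probability at least $\min_x\vol K(x)>0$. It is thus undecidable whether a probabilistic program returns a fair bit, even if it uses only uniform samples from $[0,1]$, polynomial tests, and a single rejection loop with bounded expected running time.
\end{remark}

\subsection{Systems Whose Probabilities Are Quotients of Periods}

The reset of $e_2$ above depends on the state, has positive volume, and is curved. We show that the situation changes if no edge combines these three features.

The \emph{volume problem} asks whether two given bounded semialgebraic sets have the same volume. By~\cite{Viu21}, it is a reformulation of the equality problem for periods~\cite[Problem~1]{KZ01}. We call a reset \emph{finite} if all its reset sets are finite, and \emph{semilinear} if its reset relation is given as a semilinear set.

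\begin{proposition}[Equivalence with the equality of periods]\label{prop:periods}
For cycle-reset uniform SHSs in which every reset is strong, finite or semilinear, the threshold problem is Turing-equivalent to the volume problem. The reduction from the volume problem uses a single random choice.
\end{proposition}

\begin{proof}
We first reduce the threshold problem to the volume problem.

\emph{Sampling between strong resets.}
Call a family of distributions $(\mu_a)_a$ \emph{samplable} if we can compute a semialgebraic map $G$ such that each $G(a,\cdot)$ sends the Lebesgue measure on a unit cube to $\mu_a$. A family of distributions on $\R$ is samplable when its distribution function is a known semialgebraic function of $a$ and of the argument, since we can take the quantile function for $G$. On $\R^n$, we apply this one coordinate at a time to the conditional distribution functions.

By cell decomposition, these functions are semialgebraic and can be computed for the uniform distribution on each of the following families.
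\begin{itemize}
\item A semialgebraic family of finite sets: their cardinalities are uniformly bounded.
\item A semialgebraic family of bounded subsets of $\R$: they consist of a bounded number of points and intervals with semialgebraic endpoints.
\item A semilinear family of bounded sets of positive volume: the volumes of their slices are piecewise polynomial, by iterated integration between affine bounds.
\end{itemize}
Hence the delays, the choices of edges, and all the resets that are not strong are samplable.

\emph{A finite Markov chain.}
Let $S$ consist of the edges with a strong reset and an extra index $0$. For an edge $j\in S$, let $\nu_j$ be the distribution of the state just after $j$. Let $\nu_0$ be the Dirac distribution at $s_0$. A path with $|L|$ edges contains a simple cycle, so a run takes a strong reset within $|L|$ steps.

Start a run from $\nu_j$, and consider the states it visits before its first strong reset, including the starting state. Let $b_j$ be the probability that one of them is in $B$. Let $p_{jj'}$ be the probability that none is in $B$ and that the first strong reset is $j'$. These numbers define a Markov chain on $S\cup\{\top\}$, in which $j$ moves to the absorbing state $\top$ with probability $b_j$. Since a strong reset forgets the past, $\Prob_{s_0}(\Ev B)$ is the probability that this chain reaches $\top$ from $0$.

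The states before the first strong reset, and the edge carrying that reset, are semialgebraic functions of the starting valuation and of a uniform point of some cube $[0,1]^r$. If $\nu_j$ is uniform on a set $R_j$ of positive volume, then $b_j$ and the $p_{jj'}$ have the form $\vol A/\vol R_j$, for semialgebraic sets $A\subseteq R_j\times[0,1]^r$ that we can compute. If $\nu_j$ has finite support, it is itself samplable, and these numbers are volumes. In both cases we can decide which of them are zero, because a semialgebraic set has positive volume exactly when its interior is non-empty.

\emph{Deciding the threshold.}
If $0$ cannot reach $\top$, the probability is zero. Otherwise, remove the indices that cannot reach $\top$. The linear system for the remaining reachability probabilities has a unique solution. Cramer's rule gives $\Prob_{s_0}(\Ev B)=\alpha/\beta$, where $\alpha$ and $\beta\ne0$ are explicit integer polynomials in volumes of bounded semialgebraic sets.

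Products of volumes are volumes of Cartesian products. Sums of volumes are volumes of disjoint unions, after padding with unit cubes and translating. The equation $\alpha=p\beta$ can thus be rearranged into one instance of the volume problem. If equality fails, we find the sign of $\alpha/\beta-p$ by approximating the volumes from inside and outside with fine grids.

\emph{The converse reduction.}
Let $A$ and $A'$ be bounded semialgebraic sets. We pad them to the same dimension, add a disjoint unit cube to each, and translate them apart. They are then disjoint and have positive volumes, and the answer is unchanged. Take a system with a clock as in Theorem~\ref{thm:main}. Its first edge has the strong reset $(A\cup A')\times[0,1]$, and its second edge leads to a sink. The first edge lands in $A\times[0,1]$ with probability $\vol A/(\vol A+\vol A')$, which is $\frac12$ exactly when the two volumes agree.
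\end{proof}

\section{Conclusion}

\subparagraph{Summary.}
In Section~\ref{sec:nested}, we showed that integrals of rational functions over cubes, combined with one layer of division, encode all r.e.\ sets. The vanishing of nested periods is therefore undecidable.

In Section~\ref{sec:shs}, we realized this division as the normalization of a uniform reset. For semialgebraic cycle-reset SHSs with uniform distributions, the thresholds $0$ and $1$ are decidable by~\cite{BBRRV20}. We proved that the threshold $\frac12$ is undecidable, already for one system with two random choices. When all resets are strong, finite or semilinear, the problem is equivalent to the equality of periods, which we do not settle.

\subparagraph{Possible extensions and future work.}
Our system has many variables, and we do not know the least number for which the threshold problem is undecidable. A related question concerns systems in which each random reset resamples only two variables.

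Another direction concerns a single uniform choice in a richer structure, such as the real exponential field. The question is then whether the equality of volumes of bounded definable sets is decidable. Our proof does not apply there, because Lemma~\ref{lem:theta} divides by elliptic integrals.

\begin{thebibliography}{99}

\bibitem{ABM07}
P.~A. Abdulla, N.~Ben Henda and R.~Mayr.
Decisive Markov chains.
\emph{Logical Methods in Computer Science} 3(4), 2007.

\bibitem{ABKMT16}
S.~Akshay, P.~Bouyer, S.~N. Krishna, L.~Manasa and A.~Trivedi.
Stochastic timed games revisited.
In \emph{MFCS}, 2016.

\bibitem{BBBC18}
N.~Bertrand, P.~Bouyer, T.~Brihaye and P.~Carlier.
When are stochastic transition systems tameable?
\emph{Journal of Logical and Algebraic Methods in Programming} 99, 2018.

\bibitem{BBRRV20}
P.~Bouyer, T.~Brihaye, M.~Randour, C.~Rivi\`ere and P.~Vandenhove.
Decisiveness of stochastic systems and its application to hybrid models.
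In \emph{GandALF}, 2020. Full version: arXiv:2009.13152.

\bibitem{BF09}
P.~Bouyer and V.~Forejt.
Reachability in stochastic timed games.
In \emph{ICALP}, 2009.

\bibitem{BS16}
P.~Buser and B.~Scarpellini.
Undecidability through Fourier series.
\emph{Annals of Pure and Applied Logic} 167, 2016.

\bibitem{Fur67}
H.~Furstenberg.
Algebraic functions over finite fields.
\emph{Journal of Algebra} 7, 1967.

\bibitem{HKPV98}
T.~A. Henzinger, P.~W. Kopke, A.~Puri and P.~Varaiya.
What's decidable about hybrid automata?
\emph{Journal of Computer and System Sciences} 57, 1998.

\bibitem{Kai12}
T.~Kaiser.
First order tameness of measures.
\emph{Annals of Pure and Applied Logic} 163, 2012.

\bibitem{KZ01}
M.~Kontsevich and D.~Zagier.
Periods.
In \emph{Mathematics Unlimited: 2001 and Beyond}, Springer, 2001.

\bibitem{LPS00}
G.~Lafferriere, G.~J. Pappas and S.~Sastry.
O-minimal hybrid systems.
\emph{Mathematics of Control, Signals, and Systems} 13, 2000.

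\bibitem{Mat93}
Yu.~V. Matiyasevich.
\emph{Hilbert's Tenth Problem}.
MIT Press, 1993.

\bibitem{DLMF}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert and C.~W. Clark, editors.
\emph{NIST Handbook of Mathematical Functions}.
Cambridge University Press, 2010.

\bibitem{PPV10}
H.~Pasten, T.~Pheidas and X.~Vidaux.
A survey on B\"uchi's problem: new presentations and open problems.
\emph{Journal of Mathematical Sciences} 171, 2010.

\bibitem{Ric68}
D.~Richardson.
Some undecidable problems involving elementary functions of a real variable.
\emph{Journal of Symbolic Logic} 33, 1968.

\bibitem{Sca63}
B.~Scarpellini.
Zwei unentscheidbare Probleme der Analysis.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 9, 1963.

\bibitem{Viu21}
J.~Viu-Sos.
A semi-canonical reduction for periods of Kontsevich--Zagier.
\emph{International Journal of Number Theory} 17, 2021.

\bibitem{Wei00}
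K.~Weihrauch.
\emph{Computable Analysis: An Introduction}.
Springer, 2000.

\bibitem{Xia24}
S.~Y. Xiao.
Hilbert's tenth problem for systems of diagonal quadratic forms, and B\"uchi's problem.
Preprint, 2024.

\end{thebibliography}

\end{document}
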